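# Recovering the spectrum of a quantum state from its Hellinger distance to random density matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean and variance of the squared Hellinger distance between a fixed state $\sigma$ and a Hilbert-Schmidt or Bures-Hall random density matrix depend on $\sigma$ only through $\mathrm{tr}\sqrt\sigma$. We ask what the rest of the distribution reveals. For either ensemble, with given dimension $n$ and integer ancilla dimension $m\ge n$, we prove that the first $n$ moments determine the spectrum of every $\sigma$. For $n\ge3$ the first $n-1$ do not. The proof uses the transcendence of $\pi$, and integrality of $m$ is essential: for all large $n$, the statement fails in the Hilbert-Schmidt ensemble at some non-integer $m$. For several fixed states, the joint distribution carries exactly the information in the polynomial $\det(z-\sum_it_i\sqrt{\sigma_i})$. Finally, for generic $\sigma$, we show that the singularities of the probability density correspond exactly to the nonempty subset sums of the spectrum.

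## 1. Introduction

Distances to random states provide a benchmark for the distinguishability of quantum states. Their statistics have been studied both asymptotically and through exact low-order moments [1–3]. The squared Hellinger distance [4] between two $n$-dimensional density matrices is

$$D_{\rm H}(\rho,\sigma)=2-2A(\rho,\sigma),\qquad A(\rho,\sigma)=\mathrm{tr}(\sqrt\rho\sqrt\sigma),\tag{1}$$

where $A$ is the affinity. Kumar, Vasan and Kumar [3] computed its mean and variance over the Hilbert-Schmidt and Bures-Hall ensembles, and used them to approximate its distribution by a gamma law.

For fixed $\sigma$, both of their formulas involve $\sigma$ only through $\mathrm{tr}\sqrt\sigma$. The gamma approximation is therefore the same along $(n-2)$-parameter families of spectra. Is this also true of the exact distribution, or can the spectrum of $\sigma$ be recovered from it?

Unitary invariance does not decide the matter. Take $\sqrt\rho=\cos\theta\,\mathbb 1/\sqrt n+\sin\theta\,\Omega$, with $\theta$ small and $\Omega$ uniform on the unit sphere of traceless Hermitian matrices. In this invariant ensemble, the whole distribution of $D_{\rm H}$ depends on $\mathrm{tr}\sqrt\sigma$ alone.

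The closest earlier results concern statistics linear in $\rho$. For a random pure state, the distribution of $\mathrm{tr}(\rho Y)$ is the numerical shadow of $Y$ [5,6]. For Hermitian $Y$ it is a spline with knots at the eigenvalues, and Dunkl et al. [5] characterized equality of shadows by a determinantal polynomial. Theorems 1, 2 and 4 below are counterparts of these facts. Linear overlaps with induced mixed states also have explicit distributions [7,8], which reflect the representation of $\rho$ as a normalized sum of independent rank-one matrices. The square root destroys this structure. To our knowledge, the recovery question has not been considered for the Hellinger distance in either ensemble.

In the following sections, we show that the $k$th moment contains $\mathrm{tr}\,\sigma^{k/2}$ with a nonzero coefficient whenever $k\le n$ and the ancilla dimension is an integer. We then show that this coefficient can vanish between integers, and locate the singularities of the density. Throughout, $n\ge2$, and the ensemble and its parameters are regarded as known.

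## 2. Random Density Matrices

In both ensembles [9,10], $\rho=U\,\mathrm{diag}(\lambda)\,U^\dagger$, where $U$ is Haar distributed and independent of the eigenvalues. The eigenvalue density is proportional to $\delta(\sum_i\lambda_i-1)F(\lambda)$, with $F$ homogeneous. We write $\alpha=m-n\ge0$ and $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. In Sections 2 and 3, $m$ is an integer.

We need the averages of monomials in the $\sqrt{\lambda_i}$. Let $\nu_1,\dots,\nu_n$ be nonnegative integers with sum $k$, and let $o(\nu)$ be the number of odd ones. Integrating over the trace gives

$$\Big\langle\prod_i\lambda_i^{\nu_i/2}\Big\rangle=\frac{I(\nu)}{(d)_{k/2}\,I(0)},\qquad I(\nu)=\int_{\mathbb R_+^n}F(\lambda)\prod_i\lambda_i^{\nu_i/2}e^{-\lambda_i}\,d\lambda_i,\tag{2}$$

where $d=n+\deg F$ and $(d)_b=\Gamma(d+b)/\Gamma(d)$.

### 2.1. Hilbert-Schmidt Ensemble

Here $F=\Delta(\lambda)^2\prod_i\lambda_i^\alpha$ and $d=nm$. We expand one Vandermonde factor and integrate the other using $\det[\Gamma(a_i+j-1)]=\Delta(a)\prod_i\Gamma(a_i)$. This yields

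$$I(\nu)=\sum_{g\in S_n}\mathrm{sgn}(g)\,\Delta(a)\prod_i\Gamma(a_i),\qquad a_i=\alpha+g(i)+\frac{\nu_i}2.\tag{3}$$

Exactly $o(\nu)$ of the $a_i$ are half-odd integers, and the rest are integers. Hence $I(\nu)\in\mathbb Q\,\pi^{o(\nu)/2}$.

### 2.2. Bures-Hall Ensemble

Here $F=\Delta(\lambda)^2\prod_{i<j}(\lambda_i+\lambda_j)^{-1}\prod_i\lambda_i^{\alpha-1/2}$ and $d=n(n+2\alpha)/2$. The standard Pfaffian method for this ensemble [11], recalled in Appendix A, gives

$$I(\nu)=\sum_{g\in S_n}\mathrm{sgn}(g)\prod_{i<j}\frac{a_j-a_i}{a_j+a_i}\prod_i\Gamma(a_i),\qquad a_i=\alpha+g(i)+\frac{\nu_i-1}2.\tag{4}$$

Now $n-o(\nu)$ of the $a_i$ are half-odd integers, so $I(\nu)\in\mathbb Q\,\pi^{(n-o(\nu))/2}$.

Set $\omega=\pi^{1/2}$ for the Hilbert-Schmidt ensemble and $\omega=\pi^{-1/2}$ for the Bures-Hall ensemble. In both cases we have obtained

$$(d)_{k/2}\Big\langle\prod_i\lambda_i^{\nu_i/2}\Big\rangle\in\mathbb Q\,\omega^{o(\nu)}.\tag{5}$$

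## 3. Moments of squared Hellinger distance

Put $X=\sqrt\rho$ and let $Y$ be any fixed Hermitian matrix. For $g\in S_k$, let $p_g(Y)$ be the product of $\mathrm{tr}\,Y^\ell$ over the cycle lengths $\ell$ of $g$. For $k\le n$, the Weingarten formula [12] reads

$$\langle(\mathrm{tr}\,XY)^k\rangle=\sum_{g,h\in S_k}\mathrm{Wg}(g^{-1}h,n)\,\langle p_g(X)\rangle\,p_h(Y).\tag{6}$$

Together with Eqs. (2)–(4), this expresses each of these moments as a finite sum. Separating the terms in which $h$ is a $k$-cycle, we find

$$\langle(\mathrm{tr}\,XY)^k\rangle=c_k\,\mathrm{tr}\,Y^k+Q_k(\mathrm{tr}\,Y,\dots,\mathrm{tr}\,Y^{k-1}).\tag{7}$$

Here $Q_k$ is a polynomial determined by the ensemble and, for a fixed $k$-cycle $\gamma$,

$$c_k=(k-1)!\sum_{g\in S_k}\mathrm{Wg}(g^{-1}\gamma,n)\,\langle p_g(X)\rangle.\tag{8}$$

Up to normalization, $c_k$ is a matrix cumulant in the sense of Ref. [13]. The sum has terms of both signs, and we must show that they do not cancel.

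Expand each $p_g(X)$ in monomials of the $\sqrt{\lambda_i}$. By Eq. (5), grouping the monomials by their number of odd exponents gives

$$(d)_{k/2}\,c_k=\sum_{j=0}^kb_j\,\omega^j,\qquad b_j\in\mathbb Q.\tag{9}$$

A monomial of degree $k$ with $k$ odd exponents is a product of $k$ distinct variables. Such monomials occur in $p_g(X)$ only when $g$ is the identity. Their sum in $(\mathrm{tr}X)^k$ is $k!\,e_k(X)$, where $e_k$ is the elementary symmetric polynomial of the eigenvalues. Therefore

$$b_k\,\omega^k=(k-1)!\,k!\,\mathrm{Wg}(\gamma,n)\,(d)_{k/2}\,\langle e_k(X)\rangle.\tag{10}$$

The last average is positive, since $k\le n$ and $X$ is almost surely positive definite. The Weingarten function of a full cycle is [12]

$$\mathrm{Wg}(\gamma,n)=\frac{(-1)^{k-1}}{k}\binom{2k-2}{k-1}\prod_{|j|<k}\frac1{n+j}\ne0.$$

Thus $b_k\ne0$. By Lindemann's theorem $\omega$ is transcendental, so it is not a root of the polynomial in Eq. (9). We arrive at

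$$c_k\neq0\qquad(1\le k\le n).\tag{11}$$

For example, the Hilbert-Schmidt ensemble with $n=m=3$ has $c_3=256\,(60\pi-169)/3464175$.

Equation (7) can now be solved successively for $\mathrm{tr}\,Y,\dots,\mathrm{tr}\,Y^n$. By Newton's identities, the first $n$ moments of $\mathrm{tr}\,XY$ determine the characteristic polynomial of $Y$. We apply this first to one fixed state and then to several.

### 3.1. One fixed density matrix

**Theorem 1.** *Let $\rho$ be Hilbert-Schmidt or Bures-Hall distributed, with integer $m\ge n$. Two states $\sigma,\sigma'$ have the same spectrum if and only if*

$$\langle D_{\rm H}(\rho,\sigma)^k\rangle=\langle D_{\rm H}(\rho,\sigma')^k\rangle,\qquad k=1,\dots,n.$$

*For $n\ge3$, there are states with different spectra whose first $n-1$ moments agree.*

*Proof.* By Eq. (1), the first $k$ moments of $D_{\rm H}$ and of $A$ determine each other. Taking $Y=\sqrt\sigma$ above proves one direction, and unitary invariance proves the other.

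For the last assertion, let $\sqrt\sigma$ have distinct positive eigenvalues, and change the constant term of its characteristic polynomial slightly. The roots remain real and positive, and their power sums of orders $1,\dots,n-1$ are unchanged. Since $n\ge3$, their squares still sum to one, so they are the eigenvalues of $\sqrt{\sigma'}$ for a state $\sigma'$. By Eq. (7), the first $n-1$ moments agree. ∎

### 3.2. Several fixed density matrices

We next measure the distances from the same random $\rho$ to $r$ fixed states.

**Theorem 2.** *For $\rho$ as in Theorem 1, the following conditions on $(\sigma_1,\dots,\sigma_r)$ and $(\sigma_1',\dots,\sigma_r')$ are equivalent.*

1. *The vectors $(D_{\rm H}(\rho,\sigma_i))_i$ and $(D_{\rm H}(\rho,\sigma_i'))_i$ have the same distribution.*
2. *Their joint moments of total order at most $n$ agree.*
3. *$\det(z-\sum_it_i\sqrt{\sigma_i})=\det(z-\sum_it_i\sqrt{\sigma_i'})$ for all $z,t_1,\dots,t_r$.*

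*If the $\sigma_i$ commute, these conditions hold exactly when a single unitary conjugates every $\sigma_i$ to $\sigma_i'$.*

*Proof.* Condition 1 implies 2. Applying Eqs. (7) and (11) to $Y=\sum_it_i\sqrt{\sigma_i}$, for each real $t$, shows that 2 implies 3. Under 3, this $Y$ is unitarily equivalent to its primed version. Every real linear combination of the affinities then has the same distribution for both tuples, and the Cramér–Wold theorem gives 1.

If the $\sigma_i$ commute, the determinant is a product of real linear forms. The Motzkin–Taussky theorem [14] states that Hermitian matrices $Y_1,Y_2$ commute if the eigenvalues of $t_1Y_1+t_2Y_2$ are linear forms in $(t_1,t_2)$. Hence the $\sigma_i'$ commute as well. The linear factors list the joint eigenvalues of either tuple of square roots, which gives the required unitary. The converse is immediate. ∎

Commutativity cannot be dropped from the last statement. Let $J_1,J_2,J_3$ be the spin-one matrices, and let $J_1',J_2',J_3'$ be the Pauli matrices bordered by a zero row and column. Both $\sum t_iJ_i$ and $\sum t_iJ_i'$ have eigenvalues $0,\pm|t|$. The qutrit states $\sigma_i=(\mathbb 1+J_i)^2/5$ and $\sigma_i'=(\mathbb 1+J_i')^2/5$ therefore satisfy condition 3. Only the second triple has a common eigenvector, so no unitary or antiunitary relates them.

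## 4. Comparison with non-integer ancilla dimension

The densities of Section 2 make sense for every real $m\ge n$. One might expect Eq. (11) to follow from an inequality valid in this whole range. We show that it does not, working with the Hilbert-Schmidt ensemble.

Let $n\to\infty$ with integer $m$ and $n/m\to\eta\in(0,1]$. Let $\mu_\eta$ be the distribution of the square root of a Marchenko–Pastur variable with mean one and ratio $\eta$. Equation (2) expresses $\langle p_g(X)\rangle$ through a Wishart matrix, whose norm divided by $m$ has uniformly bounded moments. The Marchenko–Pastur theorem therefore shows that averages of products of the quantities $n^{-1}\mathrm{tr}(\sqrt nX)^\ell$ converge to the corresponding products of moments of $\mu_\eta$.

We also have $\mathrm{Wg}(g,n)=n^{-k-|g|}(\mathrm{Moeb}(g)+O(n^{-2}))$, where $|g|$ is $k$ minus the number of cycles and Moeb is the noncrossing Möbius function [12]. The leading terms in Eq. (8) are those with $|g|+|g^{-1}\gamma|=k-1$. They correspond to noncrossing partitions, and their sum is the $k$th free cumulant $\kappa_k(\eta)$ of $\mu_\eta$ [15]. Thus, for fixed $k$,

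$$\frac{n^{3k/2-1}}{(k-1)!}\,c_k\longrightarrow\kappa_k(\eta).\tag{12}$$

As shown in Appendix B, $\kappa_k(1)\neq0$ for every $k$, and

$$\kappa_9(1)>0,\qquad \lim_{\eta\to0}\,(4/\eta)^8\,\kappa_9(\eta)=-\frac5{128}.\tag{13}$$

**Theorem 3.** *Consider the Hilbert-Schmidt ensemble.*

*(a) For fixed $k$ and $m=n\to\infty$, the coefficient $c_k$ has exact order $n^{1-3k/2}$.*

*(b) For every sufficiently large $n$, there are a non-integer $m>n$ and two states with different spectra for which the first $n$ moments of $D_{\rm H}$ agree.*

*Proof.* Part (a) follows from Eq. (12) and $\kappa_k(1)\ne0$.

For (b), fix $\eta$ with $\kappa_9(\eta)<0$. For large $n$, Eqs. (12) and (13) make $c_9$ positive at $m=n$ and negative at $m=\lceil n/\eta\rceil$. It is continuous in $m$, so it vanishes in between. By Eq. (11), the zero is not an integer.

At this $m$, Eq. (7) shows that the first nine moments depend only on the seven numbers $\mathrm{tr}\,\sigma^{j/2}$ with $j=1,3,4,\dots,8$. Adding the moments of orders $10,\dots,n$ gives $n-2$ continuous functions that determine all of the first $n$ moments. The strictly ordered positive spectra form an open set of dimension $n-1$. By invariance of domain, these functions cannot separate its points. ∎

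## 5. Singularities of the probability density

The spectrum can also be read from the shape of the density, and for this $m$ need not be an integer. Let $q_1,\dots,q_n$ be the eigenvalues of $\sigma$. For nonempty $S\subseteq\{1,\dots,n\}$, define

$$a_S=\Big(\sum_{i\in S}q_i\Big)^{1/2}.$$

The affinity is a linear function of $X$ on the positive semidefinite part of the unit sphere. The numbers $a_S$ are its critical values on the sets of fixed rank. To describe their contributions, put $l=n-|S|$ and

$$E_l=\frac{n^2-1}2+2\alpha l+\begin{cases}3l^2/2&\text{(Hilbert-Schmidt)},\\ l^2/2&\text{(Bures-Hall)}.\end{cases}\tag{14}$$

The following result is proved in Appendix C.

**Theorem 4.** *Consider either ensemble, with real $m\ge n$.*

*(a) For every $\sigma$, the density of $A(\rho,\sigma)$ is infinitely differentiable on $\mathbb R$ away from the points $a_S$.*

*(b) Suppose that $\sigma$ is invertible with simple spectrum, and that $a_T\ne a_S$ for all $T\ne S$. Let $\chi$ be smooth, equal to one near $a_S$, and supported sufficiently close to it. Then, as $\tau\to+\infty$,*

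$$\langle\chi(A)e^{i\tau A}\rangle=C_S\,e^{i\tau a_S}\,\tau^{-E_{n-|S|}}\big(1+O(1/\tau)\big),\qquad C_S\ne0.\tag{15}$$

*In particular, the density is not smooth at $a_S$.*

Call $\sigma$ generic if all subset sums of its spectrum are distinct. The density of $D_{\rm H}$ then has exactly $2^n-1$ singular points, namely $2-2a_S$, counting the ends of its support. Since $E_l$ is strictly increasing, the order of each singularity reveals $|S|$. The $n$ mildest ones lie at $2-2\sqrt{q_i}$. Hence the full distribution distinguishes generic spectra from one another even at the exceptional $m$ of Theorem 3. Piecewise behavior of a similar kind is known for the distribution of purity [16].

## 6. Summary and conclusion

For the Hilbert-Schmidt and Bures-Hall ensembles with integer $m\ge n$, the distribution of the Hellinger distance to a fixed state determines that state up to unitary conjugation. The first $n$ moments suffice, and for $n\ge3$ this order cannot be lowered. For several states, the complete invariant is the joint characteristic polynomial of their square roots. The moment criterion can fail at non-integer $m$, but a generic spectrum remains visible in the singularities of the density.

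These statements concern exact distributions. We have not determined how many sampled distances are needed to estimate a spectrum, nor whether the full distribution separates all non-generic spectra at non-integer $m$.

## Appendix A. Evaluation of the integral in Eq. (4)

Expanding one Vandermonde factor in $F$ leaves integrals of

$$\prod_{i<j}\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i}\ \prod_i\lambda_i^{a_i-1}e^{-\lambda_i}.$$

For even $n$, Schur's identity states that the first product is the Pfaffian of the matrix $[(\lambda_j-\lambda_i)/(\lambda_j+\lambda_i)]$. For odd $n$, the same holds after adjoining $\lambda_0=0$.

Each term of the Pfaffian is a product over disjoint pairs. Its integral factorizes into terms

$$\int_0^\infty\!\!\int_0^\infty\frac{y-x}{y+x}\,x^{a-1}y^{b-1}e^{-x-y}\,dx\,dy=\Gamma(a)\Gamma(b)\,\frac{b-a}{b+a},$$

with one additional gamma integral when $n$ is odd. Applying Schur's identity again, now to the $a_i$, gives Eq. (4).

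## Appendix B. Evaluation of the free cumulants in Eq. (13)

Let $M(x)=\sum_jm_jx^j$ be the moment series of $\mu_\eta$, and let $G(z)=\int(z-x)^{-1}d\mu_\eta(x)$. For $k\ge2$, Lagrange inversion of the moment–cumulant relation [15] gives

$$\kappa_k=-\frac{[x^k]\,M(x)^{1-k}}{k-1}=-\frac1{k-1}\oint\frac{dz}{2\pi i}\,G(z)^{1-k}.\tag{B.1}$$

The contour circles the support $[1-\sqrt\eta,1+\sqrt\eta]$ counterclockwise, and $G$ has no zeros outside this interval.

**The case $\eta=1$.** The density is $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$, so

$$m_0=1,\qquad m_1=a:=\frac8{3\pi},\qquad m_{j+2}=\frac{4(j+1)}{j+4}\,m_j.$$

Hence $\kappa_k(1)$ is a rational polynomial in $a$ with leading term $(-1)^{k-1}k^{-1}\binom{2k-2}{k-1}a^k$. It is nonzero because $a$ is transcendental. For $k=9$, Eq. (B.1) gives

$$\frac{\kappa_9(1)}a=1430\,a^8-\frac{8151}5\,a^6+\frac{16929}{35}\,a^4-\frac{939}{25}\,a^2+\frac{79}{231}.$$

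We have $|a^2-0.720506194790|<10^{-12}$. At this decimal value, the quartic in $a^2$ lies between $2.0\times10^{-7}$ and $2.2\times10^{-7}$. Its derivative on $[0,1]$ is below $2\times10^4$ in modulus, so $\kappa_9(1)>0$.

**The limit $\eta\to0$.** Put $H(z)=\int(z+x)^{-1}d\mu_\eta(x)$ and $W=G+H$. Then $W=2zf(z^2)$, where the Marchenko–Pastur Cauchy transform $f(\zeta)$ satisfies $\eta\zeta f^2-(\zeta-1+\eta)f+1=0$. Near the support this equation becomes

$$z=s+\sqrt{s^2+1-\eta},\qquad s=\frac{\eta W}4+\frac1W.$$

The circle $|W|=2/\sqrt\eta$ maps onto the support, and the branch $W=G+H$ lies inside it. For small $\eta$, the circle $|W|=1/\sqrt\eta$ maps to a contour circling the support once clockwise. Therefore

$$\kappa_k(\eta)=\frac1{k-1}\oint_{|W|=1/\sqrt\eta}\frac{dW}{2\pi i}\,\frac{z'(W)}{\big(W-H(z(W))\big)^{k-1}}.$$

On the annulus $1/\sqrt\eta\le|W|\le2/\eta$ we have $|s|\le\frac12+\sqrt\eta$. For small $\eta$, the function $z(W)$ is analytic there, with real part bounded below by a positive constant independent of $\eta$. Thus $H(z(W))$ is uniformly bounded and the denominator has no zeros.

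Move the contour to $|W|=2/\eta$ and substitute $W=4t/\eta$. On $|t|=1/2$, the function $z$ converges uniformly, with its derivative, to $t+\sqrt{1+t^2}$. Consequently

$$\lim_{\eta\to0}\,(4/\eta)^{k-1}\kappa_k(\eta)=[t^{k-1}]\big(t+\sqrt{1+t^2}\big).$$

For $k=9$ this equals $\binom{1/2}4=-5/128$.

## Appendix C. Evaluation of the oscillatory integral in Eq. (15)

Put $Y=\sqrt\sigma$ and $y_i=\sqrt{q_i}$. The matrix $X$ lies in the compact set $\Sigma=\{X\ge0:\mathrm{tr}X^2=1\}$. Substituting $\lambda_i=x_i^2$ shows that its density with respect to surface measure is proportional to

$$w_n(X)=\prod_ix_i^{2\alpha+1}\prod_{i<j}(x_i+x_j)^2\qquad\text{or}\qquad w_n(X)=\prod_ix_i^{2\alpha}\prod_{i<j}\frac{(x_i+x_j)^2}{x_i^2+x_j^2},$$

in the Hilbert-Schmidt and Bures-Hall cases respectively. On positive $l\times l$ matrices, with the same $\alpha$, the measure $w_l(Z)\,dZ$ is locally finite. It is homogeneous of degree $N_l=2l(l+\alpha)$ in the first case and $N_l=l(l+2\alpha)$ in the second.

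**Local coordinates.** Let $X_0\in\Sigma$ have rank $n-l$, and choose a basis in which $X_0=P_0\oplus0$. Since $P_0$ is invertible, the inverse function theorem gives coordinates on the sphere near $X_0$:

$$X=V\Big(\sqrt{1-\mathrm{tr}Z^2}\,P\oplus Z\Big)V^\dagger,\qquad V=\exp\begin{pmatrix}0&-B^\dagger\\B&0\end{pmatrix}.$$

Here $P$ is Hermitian and close to $P_0$ with $\mathrm{tr}P^2=1$, $Z$ is a small Hermitian matrix, and $B$ is a small complex $l\times(n-l)$ matrix. The variable $u=(P,B)$ has real dimension $p=n^2-l^2-1$. The condition $X\ge0$ becomes $Z\ge0$.

The factors of $w_n$ that couple two blocks $R$ and $Z$ are powers of $\det(R\otimes\mathbb 1+\mathbb 1\otimes Z)$ and $\det(R^2\otimes\mathbb 1+\mathbb 1\otimes Z^2)$. These are smooth and positive near $X_0$, as is $w_{n-l}(R)$. The probability measure therefore takes the form

$$J(u,Z)\,du\;w_l(Z)\,dZ,\qquad Z\ge0,$$

with $J$ smooth and positive.

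**Regular points.** If $\partial_uA\neq0$ at $X_0$, we may replace one component of $u$ by $A$. After a smooth cutoff, integration over the other variables gives a smooth density for $A$.

Suppose instead that $\partial_uA=0$. Variation of $B$ gives $Y_{21}P_0=0$, so $Y$ is block diagonal. Variation of $P$ gives $Y_{11}=aP_0$ with $a\ge0$. Then $A=a=(\mathrm{tr}\,Y_{11}^2)^{1/2}$ at $X_0$, and this is one of the $a_S$. A partition of unity near any other level set of $A$ proves Theorem 4(a).

**Critical points.** Under the assumptions of part (b), write $Y=Y_S\oplus Y_{S^c}$. The only critical point at level $a_S$ has $P_0=Y_S/a_S$. The regular charts contribute rapidly decreasing terms to Eq. (15), so it suffices to insert a cutoff near this point. There,

$$A=a_S-\frac{a_S}2\,\mathrm{tr}(P-P_0)^2+\sum_{i\in S,\,j\notin S}\frac{y_i(y_j-y_i)}{a_S}\,|B_{ji}|^2+\mathrm{tr}(Y_{S^c}Z)+O\big(|u|^3+|u|^2|Z|+|Z|^2\big),$$

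where $u$ is measured from the critical point.

The Hessian in $u$ is nondegenerate because the $y_i$ are positive and distinct. Stationary phase with parameters [17, Theorem 7.7.6] expands the $u$-integral, to any order and uniformly in $Z$, as

$$\tau^{-p/2}e^{i\tau\phi(Z)}\big(\beta_0(Z)+\tau^{-1}\beta_1(Z)+\cdots\big).$$

The $\beta_j$ are smooth and compactly supported, $\beta_0(0)\ne0$, and $\phi(Z)=a_S+\mathrm{tr}(Y_{S^c}Z)+O(|Z|^2)$. For $l=0$ this is already Eq. (15).

For $l>0$, write $Z=s\Omega$, where $\Omega\ge0$ and $\mathrm{tr}(Y_{S^c}\Omega)=1$. These $\Omega$ form a compact set, and $w_l(Z)\,dZ=s^{N_l-1}ds\,d\xi(\Omega)$ for a finite, nonzero, positive measure $\xi$. For small $s$ we may use $v=\phi(s\Omega)-a_S=s+O(s^2)$ as the radial variable.

For smooth compactly supported $\psi$ and $N>0$, Erdélyi's lemma [18] states that

$$\int_0^\infty v^{N-1}\psi(v)e^{i\tau v}dv=\Gamma(N)e^{i\pi N/2}\psi(0)\,\tau^{-N}+O(\tau^{-N-1}).$$

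The error is controlled by finitely many derivatives of $\psi$, so it is uniform in $\Omega$. For the leading term, $\psi(0)=\beta_0(0)$ for every $\Omega$, and integration against $\xi$ causes no cancellation. The terms with $j\ge1$ are smaller by at least a factor $1/\tau$. The total exponent is $p/2+N_l=E_l$, which proves Eq. (15).
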